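# The Price of the Null Space in Periodic Spline Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regularization operator has a nontrivial null space, the periodic smoothing spline is not the minimum mean-square error (MMSE) estimator of the associated Gaussian bridge. We determine how much can be lost, for operators whose frequency response has modulus asymptotic to $|2\pi k|^n$. With general linear measurements, the ratio of the two errors is unbounded, even when both are small. With point samples, it is bounded as soon as the error of the spline is at most one, uniformly over the sample locations, the noise level, and the bridge parameter. We then consider the worst ratio in the limit of small errors. For a null space of fixed dimension $N$, it is asymptotic to $(4n/\pi)^{2N}/\Lambda_N$ as $n\to\infty$, where $\Lambda_N$ is an uncertainty constant for bandlimited functions. For the $n$th derivative, this gives $64n^2/\pi^4$. The same analysis gives asymptotically sharp eigenvalue-ratio bounds for high-order differential operators with nonnegative potentials.

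## I. Introduction

This paper concerns the recovery of a periodic random signal from finitely many noisy measurements. We ask by what factor the best possible estimator can outperform the smoothing spline.

### A. Variational and Statistical Reconstructions

Badoual, Fageot, and Unser [1] attach two reconstructions to a periodic shift-invariant operator $\mathrm L$. The first, $f_{\rm RT}$, minimizes a data term plus a multiple of $\|\mathrm Lf\|^2$. The second is the MMSE estimator of a *Gaussian bridge*, a process whitened by $\mathrm L$ whose null-space coefficients have variance $\gamma_0^{-2}$.

They prove that the two coincide when $\mathrm L$ is invertible, and compare them by simulation otherwise. In their Table II, the errors nearly agree for small $\gamma_0$ and differ by factors of up to about $3.3$ for large $\gamma_0$. This leaves open whether the factor is bounded and what governs its size.

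### B. Related Works

*a) Splines and misspecified priors.* The smoothing spline is a limit of Bayes estimators as the prior on the null space becomes diffuse [2]. Recent accounts of the correspondence between splines and Gaussian models include [3] and [4]. Stein [5] and Kirchner and Bolin [6] give conditions under which prediction with a wrong Gaussian model becomes efficient as samples accumulate. There, the two models are fixed before the limit is taken. We seek bounds that are uniform in both $\gamma_0$ and the samples, and we know of no earlier ones.

*b) Universal eigenvalue inequalities.* We reduce the question to eigenvalue ratios. Payne, Pólya, and Weinberger [7] bound such ratios by multiplying an eigenfunction by a coordinate, and Hook [8] treats higher-order operators. We borrow the idea of multiplying an eigenfunction. For $\mathrm L=\mathrm D^n$, the classical multiplier yields about $8n^2$, whereas the true constant is $64/\pi^4\approx0.657$ instead of $8$. For second-order operators with nonnegative potentials, sharp ratios are due to Ashbaugh and Benguria [9].

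### C. Outline and Main Contributions

Section II expresses the errors through eigenvalues. Section III shows that the loss is unbounded for general measurements (Proposition 2), but bounded for point samples whenever the error of the spline is at most one (Theorem 1). Section IV contains our main result, the sharp high-order asymptotics of the worst loss in the small-error limit (Theorem 2). Section V derives a consequence for eigenvalue ratios and delimits the results. The proofs are in the Appendix.

## II. Mathematical Background

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e_k(t)=\mathrm e^{2\pi\mathrm ikt}$. The norm $\|\cdot\|$ is that of $L_2$, and $H^n$ is the Sobolev space. Signals and measurements are real, while trial functions may be complex.

### A. Operators and Gaussian Bridges

Let $\mathrm L$ be a real operator with $\mathrm Le_k=\widehat L[k]e_k$. We assume throughout that it has integer *order* $n\ge1$, meaning that
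$$|\widehat L[k]|/|2\pi k|^n\to1\qquad(|k|\to\infty).$$
This covers all monic differential operators of positive order with constant coefficients. The null space $\mathcal N$ is spanned by the $e_k$ with $\widehat L[k]=0$. We assume that its dimension $N$ is at least one, and denote by $\Pi$ the orthogonal projection onto it.

For $\gamma_0>0$, set $\mathrm L_{\gamma_0}=\mathrm L+\gamma_0\Pi$. The Gaussian bridge of [1] is $s=\mathrm L_{\gamma_0}^{-1}w$, where $w$ is periodic Gaussian white noise.

### B. The Two Estimators and Their Errors

We observe $y_i=\nu_i(s)+\xi_i$ for $i=1,\dots,M$. The $\xi_i$ are independent centered Gaussians of variance $\sigma^2\ge0$, independent of $s$. The functionals $\nu_i$ are continuous on $H^n(\mathbb T)$, and $\boldsymbol\nu=(\nu_i)$ is always assumed injective on $\mathcal N$. *Point samples* are the case $\nu_i(f)=f(t_i)$.

The estimator $f_{\rm RT}$ minimizes
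$$|\mathbf y-\boldsymbol\nu(f)|^2+\sigma^2\|\mathrm Lf\|^2 .$$
For $\sigma=0$, it is the interpolant with the least $\|\mathrm Lf\|$. Replacing $\mathrm L$ by $\mathrm L_{\gamma_0}$ gives the MMSE estimator $\tilde s$ [1, Proposition 7]. We set
$$E_{\rm RT}=\mathbb E\|s-f_{\rm RT}\|^2,\qquad E_{\rm MMSE}=\mathbb E\|s-\tilde s\|^2,\qquad \rho=E_{\rm RT}/E_{\rm MMSE}.$$

Consider the quadratic form
$$q(f)=\|\mathrm Lf\|^2+\sigma^{-2}|\boldsymbol\nu(f)|^2$$
on $H^n(\mathbb T)$. For $\sigma=0$, we drop the second term and restrict $q$ to the kernel of $\boldsymbol\nu$. Define $\Sigma g$ in the domain of $q$ by $q(\Sigma g,h)=\langle g,h\rangle$ for all $h$ in that domain.

The operator $\Sigma$ is nonnegative and of trace class. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive eigenvalues, with real orthonormal eigenfunctions $f_j$. Then $q(f_j)=1/\mu_j$, and
$$\|h\|^2\le\mu_{j+1}\,q(h)\quad\text{if }h\perp f_1,\dots,f_j. \tag{1}$$

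**Proposition 1.** *We have*
$$E_{\rm RT}=\sum_j\mu_j,\qquad E_{\rm MMSE}\ge\sum_{j>N}\mu_j,\qquad \rho\le1+\gamma_0^2E_{\rm RT}.$$
*In particular, for every $\gamma_0$,*
$$\rho\le1+\frac{\mu_1+\dots+\mu_N}{\mu_{N+1}}. \tag{2}$$

See Appendix A. The bound $\rho\le1+\gamma_0^2E_{\rm RT}$ explains the agreement that [1] observes for small $\gamma_0$.

## III. General Measurements vs. Point Samples

In the generality of [1], that bound cannot be improved.

**Proposition 2.** *Fix $\mathrm L$ and positive $\sigma,\gamma_0,E$. There is a sequence of measurement vectors for which $E_{\rm RT}\to E$ and $\rho\to1+\gamma_0^2E$.*

See Appendix B. Point samples behave differently, because multiplying $f$ by a sinusoid does not change the values $|f(t_i)|$. One poorly determined mode therefore generates others.

**Theorem 1.** *There is $c_{\mathrm L}>0$ such that, for all point samples, all $\sigma\ge0$, and all $\gamma_0>0$,*
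$$E_{\rm MMSE}\ge c_{\mathrm L}\min(1,E_{\rm RT}).$$

See Appendix C. The following quantity is thus finite.

**Definition 1.** The *price of the null space* of $\mathrm L$ is
$$\rho^*(\mathrm L)=\lim_{\delta\downarrow0}\ \sup\{\rho:\ \text{point samples},\ \sigma\ge0,\ \gamma_0>0,\ E_{\rm RT}\le\delta\}.$$

## IV. The Sharp Price

### A. An Uncertainty Constant

Let
$$\Lambda_N=\inf\int_{\mathbb R}|P(x)F(x)|^2\,\mathrm dx,$$
where $P$ ranges over the monic polynomials of degree $N$, and $F$ over the unit vectors of $L_2(\mathbb R)$ with angular frequencies in $[-1,1]$.

Such $F$ satisfy $|F|^2\le1/\pi$. Their mass cannot concentrate at the roots of $P$, so $\Lambda_N>0$. For $N=1$, we may take $P(x)=x$, and Wirtinger's inequality for $\widehat F$ on $(-1,1)$ gives $\Lambda_1=\pi^2/4$.

### B. Main Result

**Theorem 2.** *Fix $N\ge1$. As $n\to\infty$, uniformly over the operators of order $n$ whose null space has dimension $N$,*
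$$\rho^*(\mathrm L)=\frac{1+o(1)}{\Lambda_N}\Big(\frac{4n}{\pi}\Big)^{2N}.$$
*In particular, $\rho^*(\mathrm D^n)\sim64n^2/\pi^4$.*

The upper bound is proved in Appendix D. Its factor $\pi/4$ is the derivative at zero of the conformal map from the strip $|\mathrm{Im}\,z|<1$ onto the unit disc.

The matching examples are built in Appendix E. For $N=1$, they consist of a regular grid *with two consecutive samples missing*, inside a window of about $8n^{7/4}$ grid steps, together with dense samples outside the window.

### C. Bounds at Every Order

**Proposition 3.** *For every $n\ge1$,*
$$\frac{n(4n+1)}{n+1}\le\rho^*(\mathrm D^n)\le8n^2-4n+2.$$
*For $\mathrm L=\mathrm D$ and $\sigma=0$, the supremum of $\rho$ over all point samples and all $\gamma_0$ is exactly $5/2$.*

See Appendix F. For cubic splines, the price lies between $6$ and $26$.

## V. Discussion

### A. Comparison with Eigenvalue Inequalities

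Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $(-\mathrm D^2)^n+V$ with form domain $H^n_0(0,1)$, where $V$ is a finite nonnegative measure. For $n=1$, the largest value of $\lambda_{N+1}/\lambda_1$ over nonnegative potentials is $(N+1)^2$ [9]. Our proof supplies the high-order counterpart.

**Corollary 1.** *For fixed $N$ and $n\to\infty$,*
$$\sup_V\frac{\lambda_{N+1}}{\lambda_1}\sim\frac1{\Lambda_N}\Big(\frac{4n}\pi\Big)^{2N}.$$

See Appendix G.

### B. Scope of the Results

The small-error limit in Definition 1 is needed for polynomial growth in $n$. Take $\mathrm L=\mathrm D^n$ and two exact samples at $\pm1/8$. The trial function $\cos2\pi t-2^{-1/2}$ gives $E_{\rm RT}\ge(2\pi)^{-2n}$. Interpolation by $a\cos2\pi t+b\sin2\pi t$ has mean-square error $O((4\pi)^{-2n}+\gamma_0^{-2})$. Hence $\rho\ge c\,4^n$ for large $\gamma_0$.

By Proposition 1, the worst cases in Theorem 2 require $\gamma_0\to\infty$. They describe signals whose null-space component is essentially known. We have not determined $\rho^*$ exactly at any fixed order, nor found a closed form for $\Lambda_N$ when $N\ge2$.

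## VI. Conclusion

Ignoring prior information on the null space can be arbitrarily costly for general measurements. For point samples and small errors, the cost is bounded. At high order, its worst value depends asymptotically only on the order and on the dimension of the null space.

## Appendix

### A. Proof of Proposition 1

Take a real $g\in L_2$ and set $f=\Sigma g$. Then
$$g=\mathrm L^*\mathrm Lf+\sum_i a_i\nu_i,\qquad \boldsymbol\nu(f)=\sigma^2\mathbf a,$$
where the $a_i$ are Lagrange multipliers if $\sigma=0$. Testing the optimality condition of $f_{\rm RT}$ against $f$ gives $\langle f_{\rm RT},g\rangle=\mathbf a^{\mathsf T}\mathbf y$. Therefore
$$\langle s-f_{\rm RT},g\rangle=\langle w,\mathrm Lf\rangle-\mathbf a^{\mathsf T}\boldsymbol\xi,$$
whose variance is $q(f)=\langle\Sigma g,g\rangle$. Summing over an orthonormal basis gives $E_{\rm RT}=\sum\mu_j$.

The same computation with $\mathrm L_{\gamma_0}$ gives $E_{\rm MMSE}=\sum\mu_j'$, where the $\mu_j'$ belong to the form $q(f)+\gamma_0^2\|\Pi f\|^2$. This form equals $q$ on a subspace of codimension at most $N$, and is at most $q(f)+\gamma_0^2\|f\|^2$. The max–min principle yields $\mu_j'\ge\mu_{j+N}$ and $\mu_j'\ge\mu_j/(1+\gamma_0^2\mu_j)$. Since $\mu_j\le E_{\rm RT}$, all claims follow. ∎

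### B. Proof of Proposition 2

Let $(u_i)$ be the real orthonormal Fourier basis, ordered so that $u_1\in\mathcal N$. Take $\nu_1=\sigma E^{-1/2}u_1$ and $\nu_i=Mu_i$ for $2\le i\le M$. Both forms are diagonal in this basis. The first mode contributes $E$ to $E_{\rm RT}$ and $E/(1+\gamma_0^2E)$ to $E_{\rm MMSE}$. The total contribution of the other modes tends to zero as $M\to\infty$. ∎

### C. Proof of Theorem 1

For point samples,
$$q(f)=\|\mathrm Lf\|^2+\int|f|^2\,\mathrm dV, \tag{3}$$
where $V$ is a nonnegative measure and the domain is stable under multiplication by every $e_k$. We define $K>0$ by $(2\pi K)^{2n}=1/\mu_1$.

**Lemma 1.** *Let $f\in H^1(\mathbb T)$ have unit $L_2$ norm, and let $t$ be random with density $|f|^2$. For an integer $m\ge1$, put $u=e_m(t)$ and $\Delta=1+2\|f'\|/m$. Let $Q$ be a polynomial of degree at most $N$ with maximum modulus one on the unit circle. There are $z_1,\dots,z_N\in\mathbb C$ such that, for all $r>0$,*
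$$|Q(u)|\ge2^{-N}\prod_{i}|u-z_i|,\qquad \mathbb P\big(\min_i|u-z_i|\le r\big)\le N\Delta r.$$

*Proof.* Reflect the roots outside the unit disc into it, and add roots at zero if necessary. On the circle, $|Q(u)|=c\prod|u-z_i|$ with $|z_i|\le1$, so $c\ge2^{-N}$.

The density of $mt$ modulo one is $m^{-1}\sum_{j=0}^{m-1}|f((x+j)/m)|^2$. It has integral one and total variation at most $2\|f'\|/m$, so it is bounded by $\Delta$. Finally, the points of the circle within distance $r$ of $z_i$ have normalized measure at most $r$. ∎

Take $f=f_1$ and $m=\lceil K\rceil$. In this proof, constants depend only on $\mathrm L$. We have $\|f^{(n)}\|^2\le C(1+\|\mathrm Lf\|^2)\le Cm^{2n}$. Hence $\|f'\|\le Cm$ and $\Delta\le C$.

For $Q$ as in Lemma 1, the choice $r=1/(2N\Delta)$ gives $\|Q(e_m)f\|\ge c$. The coefficients of $Q$ have modulus at most one, so (3) gives $q(Q(e_m)f)\le Cm^{2n}$. These functions span a space of dimension $N+1$. Thus
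$$E_{\rm MMSE}\ge\mu_{N+1}\ge c\,m^{-2n}\ge c'\min(1,\mu_1).$$
If $\mu_1\ge1$, we are done. Otherwise, we use $E_{\rm RT}\le N\mu_1+E_{\rm MMSE}$. ∎

### D. Upper Bound in Theorem 2

Let $n\to\infty$, with the operator and the samples depending on $n$. Since $\mu_1\le E_{\rm RT}$, Definition 1 allows us to assume that $K\ge n^2$ is as large as we wish in terms of $\mathrm L$.

Put $K'=(1-n^{-1/2})K$ and
$$v(x)=\begin{cases}|x|^n,&|x|\ge K',\\ K'^{\,n}\exp\big(\tfrac n2(x^2/K'^2-1)\big),&|x|<K'.\end{cases}$$
Then $v(x)\ge\max(|x|^n,\mathrm e^{-n/2}K'^{\,n})$. The derivative of $\log v$ is bounded by $n/K'$ and has Lipschitz constant $n/K'^2$.

Set $\|f\|_v^2=(2\pi)^{2n}\sum_k v(k)^2|\widehat f[k]|^2$. For sufficiently large $K$, uniformly in $f$,
$$\|\mathrm Lf\|\le(1+o(1))\|f\|_v,\qquad \|f\|_v^2\le(1+o(1))\|\mathrm Lf\|^2+o(1)\,q(f). \tag{4}$$
For the second bound, the frequencies $|k|<K'$ contribute at most $(2\pi K')^{2n}\|f\|^2\le\mathrm e^{-2\sqrt n}q(f)$.

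For a Laurent polynomial $\Phi$, let $\|\Phi\|_\varepsilon$ be its maximum modulus on the annulus $\mathrm e^{-\varepsilon}\le|z|\le\mathrm e^{\varepsilon}$.

**Lemma 2.** *Fix $\varepsilon>0$ and $d$. Uniformly over $f$, integers $1\le m\le\varepsilon K/n$, and $\Phi$ with exponents in $[-d,d]$,*
$$q(\Phi(e_m)f)\le(1+o(1))\|\Phi\|_\varepsilon^2\,q(f).$$

*Proof.* By (3) and (4), it suffices to prove the same bound for $\|\cdot\|_v^2$. On each coset $\{r+mj:j\in\mathbb Z\}$ of frequencies, the multiplication acts as convolution with the coefficients of $\Phi$. For the weight $\mathrm e^{aj}$, this convolution has norm $\max_{|z|=\mathrm e^a}|\Phi(z)|$.

The function $j\mapsto\log v(r+mj)$ has slope at most $\varepsilon+o(1)$ in modulus and second derivative $O(1/n)$. Take a block $I$ of $\lceil n^{1/4}\rceil$ consecutive indices, and enlarge it by $d$ on each side to obtain $I^+$. On $I^+$, this function is within $o(1)$ of one of its tangents.

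The weighted energy of the output on $I$ is therefore at most $(1+o(1))\|\Phi\|_\varepsilon^2$ times that of the input on $I^+$. Here we used $\|\Phi\|_{\varepsilon+o(1)}\le(1+o(1))\|\Phi\|_\varepsilon$, which holds uniformly for fixed $d$. We conclude by summing over all translates of $I$ and all cosets, since $|I^+|/|I|\to1$. ∎

We may restrict attention to a sequence along which $\rho/n^{2N}$ has a limit in $(0,\infty]$, and pass freely to subsequences. By (2),
$$\mu_{N+1}/\mu_1=O(n^{-2N}). \tag{5}$$
Fix $\varepsilon\in(0,1)$, and set $m=\lfloor\varepsilon K/n\rfloor$ and $\eta=m/K\sim\varepsilon/n$.

*Step 1: Concentration.* Let $f$ be any sequence of unit vectors with $q(f)=O(1/\mu_1)$. By (4),
$$\sum_k(k/K)^{2n}|\widehat f[k]|^2=O(1), \tag{6}$$
so $\|f'\|=O(K)$.

For each integer $p\in[m,2m)$, choose $Q$ as in Lemma 1 with $Q(e_p)f\perp f_1,\dots,f_N$. By (1), (5), and Lemma 2 with $2\varepsilon$, we have $\|Q(e_p)f\|=O(n^{-N})$.

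Apply Lemma 1, where now $\Delta=O(n)$, together with Markov's inequality. For any $\delta>0$, outside an event of probability $\delta$, each $|e_p(t)-z_i|$ is at least $c_\delta/n$ and their product is at most $C_\delta n^{-N}$. There, $|e_p(t)-z_1|\le C'_\delta/n$.

Let $\tau\in[-1/2,1/2)$ be the difference modulo one of two independent copies of $t$. We have shown that
$$n|e_p(\tau)-1|\ \text{ is bounded in probability, uniformly in }p. \tag{7}$$
The average of $e_p(\tau)$ over $p$ thus has expectation tending to one. Its modulus is at most $1/(2m|\tau|)$, so $\mathbb P(m|\tau|\ge3/4)\to0$. When $m|\tau|<3/4$, we have $|e_m(\tau)-1|\ge m|\tau|$. By (7), $K\tau$ is bounded in probability.

Consequently, there are centers $t_0$ such that $K(t-t_0)$ is bounded in probability. The functions
$$(2\pi K)^{-1/2}f\big(t_0+x/(2\pi K)\big),\qquad|x|\le\pi K,$$
have bounded $H^1$ norms and uniformly small $L_2$ tails. After extension by zero, a subsequence converges in $L_2(\mathbb R)$ to a unit vector $F$.

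By (6), the energy of $f$ at frequencies $|k|>(1+\delta)K$ tends to zero for every $\delta>0$. Testing against periodized Schwartz functions shows that $F$ has spectrum in $[-1,1]$.

We apply this to $f_1$, translate so that $t_0=0$, and call the limit $F_1$.

*Step 2: The conformal multiplier.* Consider the function
$$\mathrm e^{\mathrm i\theta}\mapsto\tanh\Big(\frac{\pi\sin\theta}{4\sinh\varepsilon}\Big).$$
On the closed annulus $|\mathrm{Im}\,\theta|\le\varepsilon$, the argument of $\tanh$ has imaginary part in $[-\pi/4,\pi/4]$. The function is therefore analytic near the annulus and bounded by one on it.

Truncating its Laurent series symmetrically and normalizing, we obtain a fixed Laurent polynomial $B$ with
$$\|B\|_\varepsilon\le1,\qquad B(\mathrm e^{\mathrm i\theta})=\beta\theta+O(\theta^2),\qquad\beta\varepsilon\ge(1-\varepsilon)\pi/4.$$
Put $b=B(e_m)/(\beta\eta)$. In the variable $x=2\pi Kt$, the function $b$ tends to $x$ locally uniformly.

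Choose a polynomial $P$ of degree at most $N$, with unit coefficient vector, such that $P(b)f_1\perp f_1,\dots,f_N$. Along a subsequence, $P\to P_\infty\ne0$. Let $p_N$ be the coefficient of $x^N$ in $P_\infty$. Then
$$\|P(B/(\beta\eta))\|_\varepsilon\le(|p_N|+o(1))(\beta\eta)^{-N}.$$
Fatou's lemma, (1), (5), and Lemma 2 give
$$0<\|P_\infty F_1\|^2\le|p_N|^2\liminf\frac{\mu_{N+1}}{\mu_1}(\beta\eta)^{-2N}.$$
The lower limit is finite by (5), so $p_N\neq0$. By the definition of $\Lambda_N$, we obtain
$$\limsup\,n^{-2N}\frac{\mu_1}{\mu_{N+1}}\le\frac1{\Lambda_N}\Big(\frac4{\pi(1-\varepsilon)}\Big)^{2N}. \tag{8}$$

*Step 3: One mode dominates.* We claim that $\mu_2/\mu_1\to0$. Suppose instead that $\mu_2\ge c\mu_1$ along a subsequence.

Step 1 then applies to $(f_1+f_2)/\sqrt2$. Its center is within $O(1/K)$ of zero, because its inner product with $f_1$ is $1/\sqrt2$. Hence the rescaled $f_2$ converge, along a subsequence, to a unit vector $F_2\perp F_1$.

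Consider pairs $(P_1,P_2)$ of polynomials of degree less than $N$. Those for which
$$h=P_1(b)f_1+P_2(b)f_2\perp f_1,\dots,f_N$$
contain a subspace of dimension $N$. For such pairs with unit coefficient vector, Lemma 2 gives $q(h)=O(n^{2N-2}/\mu_1)$. Thus $\|h\|=O(1/n)$ by (1) and (5).

In the limit, we obtain an $N$-dimensional space of pairs with $P_1F_1+P_2F_2=0$. Its projection onto $P_2$ is injective, hence bijective. Taking $P_2=1$ gives $F_2=-P_1F_1$. Taking next $P_2=x^{N-1}$ shows that this $P_1$ satisfies $\deg(x^{N-1}P_1)<N$, so it is constant. This contradicts the orthonormality of $F_1$ and $F_2$.

By (2), it follows that $\rho\le1+(1+o(1))\mu_1/\mu_{N+1}$. We conclude from (8) by letting $\varepsilon\to0$. ∎

### E. Lower Bound in Theorem 2

We first reduce the problem to an interval. For a finite set $X\subset(-R,R)$, let
$$W=\{h\in H^n_0(-R,R):h|_X=0\},\qquad W_0=\Big\{h\in W:\int x^kh=0,\ 0\le k<N\Big\},$$
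both normed by $\|h^{(n)}\|$. Let $\mathcal E(W)$ and $\mathcal E(W_0)$ be the squared Hilbert–Schmidt norms of their embeddings in $L_2(-R,R)$.

**Lemma 3.** *We have $\rho^*(\mathrm L)\ge\mathcal E(W)/\mathcal E(W_0)$.*

*Proof.* Take $\sigma=0$ and a large $T$. Sample at $X/T$ and on increasing finite sets that become dense outside $(-R/T,R/T)$. The domains of $q$ decrease to $\{h(T\cdot):h\in W\}$.

Orthogonal projections onto decreasing subspaces converge strongly. Hence $E_{\rm RT}$ tends to the squared Hilbert–Schmidt norm of the embedding of this space, normed by $\|\mathrm L\cdot\|$. Letting also $\gamma_0\to\infty$, the error $E_{\rm MMSE}$ tends to the corresponding quantity for the subspace orthogonal to $\mathcal N$.

Now let $T\to\infty$. The order assumption and Poincaré's inequality give, uniformly on $W$,
$$\|\mathrm L\{h(T\cdot)\}\|^2=(1+o(1))T^{2n-1}\|h^{(n)}\|^2.$$
By invertibility of Vandermonde matrices, $\mathcal N$ has a basis $p_k(t)=t^k+O(t^N)$, $0\le k<N$. Thus $T^kp_k(x/T)\to x^k$ on $[-R,R]$. The limiting moment functionals are independent on $W$, so the projections onto the constrained subspaces converge in norm.

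After multiplication by $T^{2n}$, the two errors therefore tend to $\mathcal E(W)$ and $\mathcal E(W_0)$. In particular, $E_{\rm RT}\to0$. ∎

The samples will be the zeros of a near-extremal function for $\Lambda_N$. Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Let $\mathcal G_J$ be the span of $\operatorname{sinc}(x-j)$, $|j|\le J$, and let $\mathcal G=\bigcup_J\mathcal G_J$. The elements of $\mathcal G_J$ are the functions
$$g(x)=\frac{\sin\pi x}{\pi}\sum_{|j|\le J}\frac{(-1)^jg(j)}{x-j}=\frac{\sin\pi x}{\pi}\,\frac{Y(x)}{\prod_{|j|\le J}(x-j)},\qquad\deg Y\le2J. \tag{9}$$
In $|x|<J+1/2$, the zeros of $g$ are those of $Y$. The coefficient of $x^{2J}$ in $Y$ is $a(g)=\sum_j(-1)^jg(j)$. We also set $c_k(g)=\sum_jj^kg(j)$.

**Lemma 4.** *For every $\delta>0$, there are $J$, a nonzero real $g\in\mathcal G_J$, and distinct real nonintegers $z_1,\dots,z_N$ with the following properties, where $P(x)=\prod_i(x-z_i)$:*

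1. *$g$ has $2J$ distinct real zeros in $|x|<J+1/2$, including the $z_i$;*
2. *$\|g\|^2<(1+\delta)\pi^{-2N}\Lambda_N\|g/P\|^2$;*
3. *$c_k(g)=0$ for $0\le k<N$, and $d_i(g):=\sum_jg(j)/(j-z_i)\ne0$ for all $i$.*

For $N=1$, one can take $J=1$, $z_1=1/2$, and $g/P=\operatorname{sinc}x+\operatorname{sinc}(x-1)$. The zeros of $g/P$ are then the integers other than $0$ and $1$.

*Proof.* We use twice the fact that a dense subspace of a normed space meets every closed subspace of finite codimension densely.

Rescale a near-minimizing pair $(P,F)$ for $\Lambda_N$ to the band $[-\pi,\pi]$. Replacing the roots of $P$ by their real parts does not increase $|P|$ on $\mathbb R$. After a small perturbation, they are distinct nonintegers.

Since $\Lambda_N>0$, division by $P$ is $L_2$-continuous on the functions in this band that vanish at the $z_i$. Approximating $PF$, we find a function satisfying 2) in some complex space
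$$\{g\in\mathcal G_J:g(z_i)=0\text{ for all }i\}.$$

The minimizers of $\|g\|/\|g/P\|$ in this space, together with zero, form a linear subspace. Choose one whose numerator $Y$ has the least degree. If $Y$ had a nonreal root $z$, then $g(x)(x-\bar z)/(x-z)$ would be a minimizer. By subtraction, so would $g(x)/(x-z)$, a contradiction. Thus $Y$ has only real roots, and we may take it real.

Multiply $Y$ by factors $1-x/D$, with $D$ large, to reach degree $2J$. Then perturb its roots, keeping the $z_i$, to make them simple and noninteger. Property 2) persists, and 1) holds for all sufficiently large $J$.

Both properties survive real perturbations in $\mathcal G$ that vanish at the $z_i$ and are small for the norm $\|g\|_*=\sup_x(1+|x|)|g(x)|$. This is clear for 2). For 1), separate the consecutive zeros of $g$ by points that are half-integers far from the origin. Since $a(g)\neq0$, the quantity $(1+|x|)|g(x)|$ is bounded below at these points. All sign changes are therefore preserved, which gives 1) for large $J$.

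It remains to achieve 3). Let $u(x)=\operatorname{sinc}(x+1)+2\operatorname{sinc}x+\operatorname{sinc}(x-1)$, which is $O(|x|^{-3})$. The functions
$$g_l(x)=\sum_{j=1}^l u(x-j)/j$$
are bounded for $\|\cdot\|_*$, while $\sum_jp(j)g_l(j)$ diverges for every nonzero polynomial $p$. Thus no nontrivial combination of the $c_k$ is continuous. By the Hahn–Banach theorem, the common kernel of $c_0,\dots,c_{N-1}$ is dense in $\mathcal G$. A permitted perturbation therefore makes these moments vanish.

Finally, the sequence $1/(j-z_i)$ is not a combination of the sequences $j^k$ and $(-1)^j/(j-z_l)$, as one sees by separating even and odd $j$. So no $d_i$ vanishes identically under the constraints imposed so far. One more small perturbation gives 3). ∎

Fix such a $g$ and put $f=g/P$ and $a=a(g)\ne0$. Let $X_0$ consist of the $2J-N$ zeros of $f$ in $|x|<J+1/2$. We apply Lemma 3 with
$$R=4n^{7/4},\qquad X=X_0\cup\{j\in\mathbb Z:J<|j|<R\},$$
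and let $n\to\infty$.

*Step 1: Cardinal splines.* The fundamental spline $\ell$ of degree $2n-1$ on $\mathbb Z$ has Fourier transform [10]
$$\widehat\ell(\omega)=A(\omega)\omega^{-2n},\qquad A(\omega)=\Big(\sum_k(\omega+2\pi k)^{-2n}\Big)^{-1}.$$
By dominated convergence, $\ell\to\operatorname{sinc}$ uniformly and in $L_2$.

For $\zeta=(\zeta_j)_{|j|\le J}$, put $S\zeta=\sum\zeta_j\ell(\cdot-j)$ and $\widehat\zeta(\omega)=\sum\zeta_j\mathrm e^{-\mathrm ij\omega}$. Then
$$\|(S\zeta)^{(n)}\|^2=\frac1{2\pi}\int_0^{2\pi}|\widehat\zeta(\omega)|^2A(\omega)\,\mathrm d\omega. \tag{10}$$
With $\kappa=\pi^2/(4n)$, we have
$$\pi^{-2n}A(\pi+\kappa\theta)\to\frac1{2\cosh(\pi\theta/2)}. \tag{11}$$
The left side is at most $\mathrm e^{-\pi|\theta|/2}$ for $|\kappa\theta|\le\pi$, and the right side is a probability density. Hence
$$\alpha:=\|\ell^{(n)}\|^2\sim\frac{\pi^{2n}\kappa}{2\pi},\qquad \frac1\alpha\langle\ell^{(n)}(\cdot-j),\ell^{(n)}\rangle\to(-1)^j. \tag{12}$$

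*Step 2: Lower bound on $\mathcal E(W)$.* The monic orthogonal polynomials for the density (11) are Meixner–Pollaczek polynomials [11, Section 9.7]. They satisfy $\Theta_{k+1}=\theta\Theta_k-k^2\Theta_{k-1}$, so $\Theta_N$ has squared norm $(N!)^2$. Let $\theta_1,\dots,\theta_N$ be its zeros, which are real and simple.

Choose a unit vector $\zeta$ such that $S\zeta$ vanishes on $X_0$ and $\widehat\zeta(\pi+\kappa\theta_i)=0$ for all $i$. These are $2J$ linear conditions on $2J+1$ unknowns.

For any limit point, $\widehat\zeta$ vanishes to order $N$ at $\pi$. The corresponding numerator in (9) then has degree at most $2J-N$ and vanishes on $X_0$. The limit is therefore proportional to $(f(j))_j$, and we renormalize so that $\zeta_j\to f(j)$. In particular,
$$|\widehat\zeta^{(N)}(\pi)|\to\Big|\sum_j(-1)^jP(j)f(j)\Big|=|a|.$$

By Newton's interpolation formula, $\widehat\zeta(\pi+\kappa\theta)$ equals $\kappa^N\Theta_N(\theta)$ times an $N$th divided difference of $\widehat\zeta$. This factor is bounded, and its modulus tends to $|a|/N!$ for each $\theta$. Thus (10) and (11) give
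$$\|(S\zeta)^{(n)}\|^2\sim\alpha a^2\kappa^{2N}. \tag{13}$$

We now truncate. Let $Z$ have density proportional to $(\sin z/z)^{4n}$, and put
$$\chi(x)=\mathbb E\exp(\mathrm in^{-3/4}Zx),\qquad h=\chi\cdot S\zeta.$$
The function $\chi$ is a B-spline supported in $[-R,R]$. The density of $Z$ is at most $C\sqrt n\,\mathrm e^{-2nz^2/3}$ for $|z|\le\pi$, and at most $C\sqrt n\,|z|^{-4n}$ elsewhere. It follows that $\chi\to1$ locally uniformly and that $\mathbb E(1+n^{-3/4}|Z|)^n\to1$.

A frequency shift by $z$ increases the weight $\max(|\omega|,3)^n$ by a factor of at most $(1+|z|)^n$. Minkowski's inequality gives
$$\|h^{(n)}\|^2\le(1+o(1))\big(\|(S\zeta)^{(n)}\|^2+9^n\|S\zeta\|^2\big).$$
The last term is negligible compared with (13), because $9<\pi^2$. Since $h\in W$ and $\|h\|\to\|f\|$,
$$\mathcal E(W)\ge\frac{\|h\|^2}{\|h^{(n)}\|^2}\ge(1-o(1))\frac{\|f\|^2}{\alpha a^2\kappa^{2N}}. \tag{14}$$

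*Step 3: Upper bound on $\mathcal E(W_0)$.* Let $h\in W_0$ with $\|h^{(n)}\|\le1$, extended by zero. Set $\zeta_j=h(j)$ and $r=h-S\zeta$.

The function $r$ vanishes on $\mathbb Z$, so $\sum_k\widehat r(\omega+2\pi k)=0$. Consequently $r^{(n)}\perp(S\zeta)^{(n)}$, and both have norm at most one. Moreover, by the Cauchy–Schwarz inequality and (12),
$$|r(x)|\le\frac1\pi\int_{|\omega|>\pi}|\widehat r|\le C\pi^{-n}n^{-1/2}\le C'n^{-1}\alpha^{-1/2}. \tag{15}$$
The map $h\mapsto r|_{(-R,R)}$ thus has squared Hilbert–Schmidt norm $O(Rn^{-2}/\alpha)=o(1/\alpha)$.

We control $\zeta$ through $2J+1$ linear functionals, each bounded uniformly in $h$.

- The functional $\alpha^{-1}\langle(S\zeta)^{(n)},\ell^{(n)}\rangle$ has modulus at most $\alpha^{-1/2}$.
- For $x\in X_0$, we have $S\zeta(x)=-r(x)=o(\alpha^{-1/2})$ by (15).
- For $0\le k<N$, we have $\sum_jj^k\zeta_j=o(\alpha^{-1/2})$.

To verify the last claim, Poisson summation and $\int x^kh=0$ give
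$$\sum_jj^k\zeta_j=\mathrm i^k\sum_{l\ne0}(\widehat h)^{(k)}(2\pi l).$$
Differentiate $\widehat h=(\mathrm i\omega)^{-n}\widehat{h^{(n)}}$ and use the support of $h^{(n)}$. This bounds the sum by $C(R+n)^{k+1}(2\pi)^{-n}=o(\alpha^{-1/2})$.

By (12), these functionals converge to the following ones on $\mathcal G_J$: the functional $a(\cdot)$, the evaluations on $X_0$, and $c_0,\dots,c_{N-1}$.

These limits are linearly independent. Indeed, by (9), the common kernel of $a(\cdot)$ and the evaluations is spanned by the $g/(x-z_i)$. Property 3) gives
$$c_k\big(g/(x-z_i)\big)=z_i^k\,d_i(g),$$
and this matrix is invertible.

The dual bases therefore converge, and the first vector of the limiting dual basis is $g/a$. Expanding $\zeta$ in the dual basis shows that $h\mapsto S\zeta$ has Hilbert–Schmidt norm at most $(\|g\|/|a|+o(1))\alpha^{-1/2}$. Hence
$$\mathcal E(W_0)\le(1+o(1))\frac{\|g\|^2}{\alpha a^2}. \tag{16}$$

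Lemma 3, (14), (16), and property 2) yield
$$\rho^*(\mathrm L)\ge\frac{1-o(1)}{(1+\delta)\Lambda_N}\Big(\frac\pi\kappa\Big)^{2N}.$$
The right side depends on $\mathrm L$ only through $n$ and $N$. Since $\pi/\kappa=4n/\pi$ and $\delta$ is arbitrary, Theorem 2 follows. ∎

### F. Proof of Proposition 3

*Lower bound.* Use Lemma 3 with $X=\varnothing$, after rescaling the interval to $(0,1)$. The clamped Green's function of $(-\mathrm D^2)^n$ has diagonal
$$\frac{(x(1-x))^{2n-1}}{(2n-1)((n-1)!)^2},$$
whose integral is $\mathcal E(W)$. The functional $h\mapsto\int h$ is represented by $u=(x(1-x))^n/(2n)!$, so $\mathcal E(W_0)=\mathcal E(W)-\|u\|^2/\int u$. Evaluating the beta integrals gives
$$\frac{\|u\|^2}{\int u}=\frac{4n^2-1}{4n^2+n}\,\mathcal E(W),$$
which proves the bound.

*Upper bound.* We follow the method of [7]. Put $f=f_1$, $c=\int e_1f^2$, and $h=(e_1-c)f$. Then $h\perp f$ and $\|h\|^2=1-|c|^2$.

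Jensen's inequality gives $\sum_k k^{2i}|\widehat f[k]|^2\le K^{2i}$ for $0\le i\le n$. The odd moments vanish because $f$ is real. Thus, as $K\to\infty$,
$$q(h)-\frac{\|h\|^2}{\mu_1}=q(e_1f)-q(f)\le\frac{n(2n-1)+o(1)}{\mu_1K^2}.$$
Integration by parts gives
$$2\pi|c|=\Big|\int(e_1-c)(f^2)'\Big|\le4\pi K\|h\|,$$
so $\|h\|^2\ge1/(1+4K^2)$. By (1), $\mu_1/\mu_2\le1+4n(2n-1)+o(1)$, and (2) gives the claim.

*Exact samples for $\mathrm D$.* If the gaps between samples have lengths $l_i$, the formulas above apply on each gap. They give $E_{\rm RT}=\sum l_i^2/6$ and
$$\inf_{\gamma_0}E_{\rm MMSE}=E_{\rm RT}-\frac{\sum l_i^5}{10\sum l_i^3}\ge E_{\rm RT}-\frac{\max l_i^2}{10}\ge\frac25E_{\rm RT}.$$
The lower bound for $n=1$, which uses exact samples, shows that $5/2$ is the supremum. ∎

### G. Proof of Corollary 1

Shrink the interval and embed it in $\mathbb T$, rescaling $V$ accordingly. This preserves the eigenvalue ratios and makes $K$ as large as desired. The resulting form is of type (3), with $\mathrm L=\mathrm D^n$.

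Lemma 2 and Steps 1 and 2 of Appendix D use only this structure and (5); the dimension of the null space plays no role in them. Any sequence that violates the asserted upper bound satisfies (5), so (8) proves that bound.

Conversely, take the interval and the set $X$ of Appendix E, and let $V=c\sum_{x\in X}\delta_x$ with $c\to\infty$. The eigenvalues converge to those of $\|h^{(n)}\|^2$ on $W$. For that form, the trial function in (14) bounds $1/\lambda_1$ from below. Since $W_0$ has codimension $N$ in $W$, we also have $1/\lambda_{N+1}\le\mathcal E(W_0)$. The matching lower bound follows from (16). ∎

## References

[1] A. Badoual, J. Fageot, and M. Unser, "Periodic splines and Gaussian processes for the resolution of linear inverse problems," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1809.08571.

[2] G. Wahba, "Improper priors, spline smoothing and the problem of guarding against model errors in regression," *J. Roy. Statist. Soc. B*, vol. 40, 1978.

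[3] M. Unser, "Variational splines and generalized Gaussian processes," arXiv:2611.06233, 2026.

[4] C. Sire and M. Pereira, "Uncertainty quantification of spline predictors on compact Riemannian manifolds," arXiv:2603.24259, 2026.

[5] M. L. Stein, "Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure," *Ann. Statist.*, vol. 18, 1990.

[6] K. Kirchner and D. Bolin, "Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces," *Ann. Statist.*, vol. 50, 2022. arXiv:2005.08904.

[7] L. E. Payne, G. Pólya, and H. F. Weinberger, "On the ratio of consecutive eigenvalues," *J. Math. and Phys.*, vol. 35, 1956.

[8] S. M. Hook, "Domain-independent upper bounds for eigenvalues of elliptic operators," *Trans. Amer. Math. Soc.*, vol. 318, 1990.

[9] M. S. Ashbaugh and R. D. Benguria, "Optimal bounds for ratios of eigenvalues of one-dimensional Schrödinger operators with Dirichlet boundary conditions and positive potentials," *Comm. Math. Phys.*, vol. 124, 1989.

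[10] I. J. Schoenberg, *Cardinal Spline Interpolation*. SIAM, 1973.

[11] R. Koekoek, P. A. Lesky, and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
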